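# Stabilizer Entropies of All Orders Govern the Reliability of Thrifty Shadow Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random circuit is reused in shadow estimation, it leaves an error that repetition cannot remove. The variance of this error is known to decrease with nonstabilizerness. Here we study its distribution. For Clifford circuits, and for every state and observable, we determine each moment above the second up to a constant factor, bound the tails from both sides, and prove a central limit theorem. In ideal fidelity estimation, the $p$th moment is fixed by the stabilizer Rényi entropies of orders $2$ and $p$. In general, the answer involves a third cross characteristic function, which is absent from the variance and records a failure mode caused by time reversal. We also find the exact worst-case failure exponent of a Clifford circuit followed by one layer of $T$ gates. It implies that a single circuit with $(1+o(1))\log_2m$ $T$ gates can estimate $m$ fidelities, and we show that this count is optimal.

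*Introduction.*—Shadow estimation predicts many properties of a quantum state from randomized measurements [1]. Since changing a circuit is usually more expensive than repeating it, thrifty shadow estimation runs each sampled circuit many times [2,3]. Chen and Zhu [4] showed that the price of reusing a Clifford circuit is controlled by two cross characteristic functions. In fidelity estimation, this price decays exponentially with the stabilizer 2-Rényi entropy [5] of the target, and each added $T$ gate lowers it by a factor of $3/4$. With enough nonstabilizerness, one circuit suffices.

How far can that one circuit be trusted? The experimenter can neither compare it with other circuits nor take a median over them, so the confidence level depends on the whole error distribution. The analyses in Refs. [3,4] and their extension to common randomized measurements [6] concern the variance, which yields only Chebyshev's inequality. Helsen and Walter [2] computed all single-shot moments for stabilizer states and warned of heavy tails. Higher stabilizer entropies have been related to approximate state designs [7] and to preparation costs [8]. However, the design errors in Ref. [7] are additive and do not resolve the small central moments needed here.

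In this work, we show that the error consists of a bulk, whose scale is set by the variance, and rare jumps of exactly two kinds. Our bounds take the form of the inequalities of Rosenthal [9] and Fuk and Nagaev [10], although the summands are far from independent. The proofs use an expansion analogous to the Clifford commutant [11] and bound each term one tensor factor at a time, as in the trellis description of stabilizer codes [12]. The principle that only a few local events can inflate moments is familiar from global hypercontractivity [13].

*Setup.*—Let $\rho$ be an $n$-qubit state, $d=2^n$, $O$ a traceless observable, and $o=\operatorname{tr}(O\rho)$. We draw one unitary $U$ from a 2-design $\mathcal U$ and measure $U\rho U^\dagger$ in the computational basis $R$ times. The thrifty estimator $\hat o_R$ averages $(d+1)\langle\mathbf b|UOU^\dagger|\mathbf b\rangle$ over the outcomes $\mathbf b$. As $R\to\infty$, its error tends to the *circuit error*
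$$
\Delta=(d+1)\sum_{\mathbf b}\langle\mathbf b|U\rho U^\dagger|\mathbf b\rangle\langle\mathbf b|UOU^\dagger|\mathbf b\rangle-o .
$$
This has mean zero, and its variance $V_*$ is the quantity studied in Ref. [4]. Fidelity estimation corresponds to $O=|\phi\rangle\langle\phi|-\mathbb 1/d$.

We consider the Clifford group $\mathrm{Cl}_n$ and the ensemble $\tilde{\mathbb U}_k=[I^{\otimes(n-k)}\otimes(HT)^{\otimes k}]\mathrm{Cl}_n$ of Ref. [4]. Positive constants $c,C$ depend only on their subscripts, and $\asymp_p$ denotes equality up to factors depending only on $p$. In fidelity estimation, the shot noise is easily controlled.

**Proposition 1.** *Suppose $\mathcal U=\tilde{\mathbb U}_k$ with $0\le k\le n$, $O=|\phi\rangle\langle\phi|-\mathbb 1/d$, and $p\ge2$. Then $\mathbb E|\hat o_R-o-\Delta|^p\le C_pR^{-p/2}$.*

We therefore concentrate on $\Delta$. All proofs are given in the appendices.

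*A third cross characteristic function.*—For $P\in\{I,X,Y,Z\}^{\otimes n}$, let
$$
\Xi(P)=\operatorname{tr}(\rho P)\operatorname{tr}(OP),\qquad
\tilde\Xi(P)=\operatorname{tr}(\rho POP),\qquad
\check\Xi(P)=\operatorname{tr}(\rho^{\mathsf T}POP).
$$
The first two functions were introduced in Ref. [4]. The third generalizes the Bell sampling distribution [14]. Define
$$
\begin{aligned}
a(P)&=\tfrac12\Big[\Xi(P)+\tilde\Xi(P)-\frac{o}{d+1}\Big]&&\text{for }P\ne\mathbb 1,\\
\check a(P)&=\check\Xi(P)-\frac{o}{d+1}&&\text{for }P^{\mathsf T}=P,
\end{aligned}\tag{1}
$$
and set all other entries to zero. We measure the sizes of these entries by
$$
\nu_p^p=\frac{\|a\|_p^p+\|\check a\|_p^p}{d},\qquad
N(t)=\frac{\#\{P:|a(P)|>t\}+\#\{P:|\check a(P)|>t\}}{d}.
$$

**Theorem 1.** *Suppose $\mathcal U=\mathrm{Cl}_n$ and $p>2$ is real. Then, for all $n$, $\rho$, and $O$,*
$$
\mathbb E|\Delta|^p\asymp_p V_*^{p/2}+\nu_p^p .
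$$

**Theorem 2.** *Suppose $\mathcal U=\mathrm{Cl}_n$, $t\ge\tau\ge\sqrt{V_*}>0$, and $r>0$. Then*
$$
c\,N(4t)\le\Pr(|\Delta|>t)\le2N(\tau)+C_r(\tau/t)^r .
$$

The two parts of $N$ describe two ways in which a circuit can fail. With probability $1/(d+1)$, it measures a given Pauli operator $P$, which shifts the estimate by about $2a(P)$. With probability $2/(d+1)$, its basis states are invariant under the time reversal $|\psi\rangle\mapsto P|\psi^*\rangle$ defined by a given symmetric $P$. This shifts the estimate by about $\check a(P)$.

The second mechanism cannot be omitted. Consider fidelity estimation with a Haar-random target $\phi$ and $\rho=|\phi^*\rangle\langle\phi^*|$. Typically, every entry of $\Xi$ and $\tilde\Xi$ is $\mathcal O(n/d)$, so these functions predict a $p$th moment of at most $d^{-p/2}\operatorname{poly}(n)$. Yet $\check\Xi(\mathbb 1)=1-1/d$, so the true moment is at least $c_p/d$. The reason is that a real basis cannot distinguish $\phi$ from $\phi^*$.

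*Connection with stabilizer entropies.*—The stabilizer $p$-Rényi entropy [5] is defined by
$$
2^{-(p-1)M_p(\phi)}=\frac1d\sum_P|\langle\phi|P|\phi\rangle|^{2p}.
$$

**Corollary 1.** *Suppose $\mathcal U=\mathrm{Cl}_n$, $O=|\phi\rangle\langle\phi|-\mathbb 1/d$, and $p\ge3$ is an integer. Let*
$$
B_p=2^{-pM_2(\phi)/2}+2^{-(p-1)M_p(\phi)}.
$$
*Then $\mathbb E|\Delta|^p\le C_p\sqrt{B_p}$ for every $\rho$. If $\rho=|\phi\rangle\langle\phi|$, then $\mathbb E|\Delta|^p+1/d\asymp_pB_p$.*

This extends the operational interpretation of $M_2$ in Ref. [4] to every higher integer order. It also shows that targets with nearly equal $M_2$ can differ greatly in reliability. We give two examples, both with $\rho=|\phi\rangle\langle\phi|$ and $M_2=2\log_2n+\mathcal O(1)$.

For the W state, $Z$ strings of weight $j$ have expectation $1-2j/n$. The only other nonzero Pauli expectations are $n(n-1)d/4$ values of modulus $2/n$. Hence $B_p\le C_pn^{-p}$, and $\Pr(|\Delta|>1/8)$ decays faster than every power of $n$.

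Now take a typical state on $\lceil2\log_2n\rceil$ qubits and pad it with qubits in $|0\rangle$. Its Pauli stabilizers give $N(1/2)\ge c/n^2$. Thus $\Pr(|\Delta|>1/8)\ge c/n^2$, and Chebyshev's inequality is tight up to a constant.

*Gaussian error bars.*—The vector $a/\|a\|_2$ has $d^2$ entries and can itself be regarded as a state of $2n$ qubits. Denote its stabilizer 2-Rényi entropy by $M_2(a)$.

**Theorem 3.** *Suppose $\mathcal U=\mathrm{Cl}_n$. Consider a sequence of pairs $(\rho,O)$ for which $M_2(a)\to\infty$ and $\nu_p/\sqrt{V_*}\to0$ for some fixed $p>2$. Then $\Delta/\sqrt{V_*}$ converges in distribution to a standard normal variable.*

For independent summands, the condition on $\nu_p$ would suffice. Here it does not, as an example in Appendix D shows. In ideal fidelity estimation, however, positivity makes the condition on $M_2(a)$ unnecessary. Call $\phi$ *self-conjugate* if $|\phi^*\rangle\propto P|\phi\rangle$ for some Pauli operator $P$. Examples include real states, stabilizer states, and the states $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$.

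**Corollary 2.** *Suppose $\mathcal U=\mathrm{Cl}_n$, $\rho=|\phi\rangle\langle\phi|$, and $O=\rho-\mathbb 1/d$. Fix $p>2$, and assume that $p$ is an integer or that the states $\phi$ are self-conjugate. If*
$$
(p-1)M_p(\phi)-\tfrac p2M_2(\phi)\to\infty,\tag{2}
$$
*then $\Delta/\sqrt{V_*}$ is asymptotically standard normal. In particular, this conclusion holds as $k\to\infty$ for $k$ copies of any fixed self-conjugate nonstabilizer state, padded with any stabilizer state.*

A Gaussian bulk can coexist with heavy tails. For $k$ copies of $T|+\rangle$, we have $2^{-(p-1)M_p}=(1/2+2^{-p})^k$. The normalized error converges to a Gaussian, while all its absolute moments of order $p>4$ diverge exponentially.

*Reliability of one layer of $T$ gates.*—Let $\delta_k(\epsilon)$ be the largest value of $\Pr(|\Delta|>\epsilon)$ in fidelity estimation with $\tilde{\mathbb U}_k$, taken over all $\rho$ and $\phi$. Let $h$ be the binary entropy and $s_*=\frac12\log_2\frac43\approx0.208$.

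**Theorem 4.** *Suppose $s>0$ is fixed and $k\to\infty$. Then, uniformly in $n\ge k$,*
$$
\delta_k(2^{-sk})=\begin{cases}2^{-k[1-s-h(s)+o(1)]},&s<s_*,\\ 1-o(1),&s>s_*.\end{cases}
$$

Chebyshev's inequality gives the smaller exponent $\log_2\frac43-2s$. The true exponent is discontinuous: at $s_*$ it drops from about $0.056$ to zero. As $s\to0$, it tends to $1$ rather than $0.415$, which leads to an optimal gate count.

**Theorem 5.** *Suppose $0<\epsilon<1/2$ and $\zeta>0$ are fixed.*

*(a) Let $k=\lceil(1+\zeta)\log_2m\rceil\le n$ and $R=\lceil m^\zeta\rceil$. For any state and any $m$ pure targets, one circuit from $\tilde{\mathbb U}_k$ estimates all $m$ fidelities within $\epsilon$ with probability $1-o(1)$ as $m\to\infty$.*

*(b) Let $m\le d$. Draw one $n$-qubit Clifford+$T$ unitary with at most $k$ $T$ gates from any distribution that does not depend on the targets. For any estimator and any $R$, there are a state and $m$ targets for which the success probability is at most $(2^k+1)/m$.*

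The variance bound and a union bound would require about $2.41\log_2m$ $T$ gates.

*Summary.*—We characterized the error left by a reused Clifford circuit in terms of three cross characteristic functions. In ideal fidelity estimation, $M_2$ sets the width of the bulk, and the higher stabilizer entropies control the rare failures. The one-layer circuit of Chen and Zhu has an asymptotically optimal $T$ count for estimating many fidelities. Theorems 1–3 also apply to common randomized measurements [6], since their proofs allow $\rho$ to be replaced by a difference of states. We have not optimized the constants $C_p$ or obtained a rate in Theorem 3. We also do not know whether the last assertion of Corollary 2 needs self-conjugacy.

## Appendix A: Cross characteristic functions and random stabilizer bases

### 1. Three mutually unbiased bases

Label the Pauli operators by $x\in\mathcal V=\mathbb F_2^{2n}$, so that $P_xP_y=(-1)^{[x,y]}P_yP_x$ and $P_x^{\mathsf T}=(-1)^{q(x)}P_x$. Then
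$$
q(x+y)=q(x)+q(y)+[x,y],\qquad \sum_x(-1)^{q(x)}=d .
$$
Equip $\mathcal F=\mathbb R^{\mathcal V}$ with the standard inner product and norm $\|\cdot\|$. It has three orthonormal bases,
$$
e^Z_y(x)=\delta_{xy},\qquad e^X_y(x)=\frac{(-1)^{[x,y]}}d,\qquad e^Y_y(x)=\frac{(-1)^{q(x)+[x,y]}}d .
$$
Vectors from different bases have overlap $\pm1/d$. Put $\tilde f(y)=\langle e^X_y,f\rangle$ and $\check f(y)=\langle e^Y_y,f\rangle$. Expanding $\rho$ in Pauli operators shows that this agrees with the notation $\tilde\Xi,\check\Xi$. The map $f\mapsto\tilde f$ is an orthogonal involution. It exchanges $e^Z_y$ and $e^X_y$, and it multiplies $e^Y_y$ by $(-1)^{q(y)}$.

Let $\mathcal F_0=\{f:\tilde f=f,\ f(0)=0\}$ and $u=d(e_0^X+e_0^Z)$. Then $\|u\|^2=2d(d+1)$ and $\check u=1+(-1)^q$. The orthogonal projection of $f$ onto $\mathcal F_0$ is
$$
f^\circ=\frac{f+\tilde f}2-\frac{f(0)+\tilde f(0)}{2(d+1)}\,u .\tag{A1}
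$$
The functions in Eq. (1) are $a=\Xi^\circ$ and its transform $\check a$. For any $a\in\mathcal F_0$, define $\nu_p$ and $N$ as in the main text, and put
$$
\sigma=\frac{\|a\|}{\sqrt d},\qquad \eta=\max\{\|a\|_\infty,\|\check a\|_\infty\},\qquad
\Lambda(\tau)=\frac1d\Big(\sum_{|a|>\tau}a^2+\sum_{|\check a|>\tau}\check a^2\Big)\le2\sigma^2 .
$$
We write $\sigma(a)$, and so on, when the function must be specified.

A random Clifford circuit measures the Pauli operators in a uniformly random Lagrangian subspace $L\le\mathcal V$. Let $S_f=\sum_{x\in L}f(x)$. The indicator $1_L$ satisfies $\tilde 1_L=1_L$ and $\mathbb E1_L=u/(d+1)$, so $1_L^\circ=1_L-\mathbb E1_L$. Hence $S_f-\mathbb ES_f=S_{f^\circ}$. Parseval's identity gives $\Delta+o=(d+1)S_\Xi/d$, and therefore
$$
\Delta=\frac{d+1}d\,S_a .\tag{A2}
$$

### 2. Three auxiliary lemmas

Let $g$ be uniform in $\mathrm{Sp}(2n,\mathbb F_2)$, acting on $\mathcal F$ by permuting coordinates.

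**Lemma 1.** *Suppose $w,a\in\mathcal F_0$ and $f,f'\in\mathcal F$. Then*
$$
\mathbb E\langle w,ga\rangle^2=\frac{2\|w\|^2\|a\|^2}{(d-1)(d+2)}\le2\sigma(w)^2\sigma(a)^2,\qquad
\operatorname{Cov}(S_f,S_{f'})=\frac{2d\,\langle f^\circ,f'^\circ\rangle}{(d+1)(d+2)} .
$$
*In particular, $\operatorname{Var}S_f\le2\|f\|^2/d$ and $V_*=2(d+1)\sigma^2/(d+2)$.*

*Proof.* The functions on $\mathcal V\setminus\{0\}$ split into three invariant subspaces: the constants, $\mathcal F_0$, and $\{f:\tilde f=-f,\ f(0)=0\}$. The last vanishes exactly when $n=1$. By Witt's theorem, there are three orbits on pairs of nonzero vectors, or two if $n=1$. Thus $\mathcal F_0$ is absolutely irreducible. Its dimension is $(d-1)(d+2)/2$, so Schur orthogonality gives the first identity. The second follows by polarization from $\|1_L^\circ\|^2=d(d-1)/(d+1)$. ∎

This formula for $V_*$ is equivalent to the one in Theorem 3 of Ref. [4].

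Call $e$ a *jump vector* if $e=e^Z_y$ with $y\ne0$, or $e=e^Y_y$ with $q(y)=0$. In the first case, $S_e$ is the indicator of $y\in L$, and $\mathbb ES_e=1/(d+1)$. In the second case, $q_y=q+[\cdot,y]$ is linear on $L$. Hence $S_e$ is the indicator of $q_y|_L=0$, and $\mathbb ES_e=\check u(y)/(d+1)=2/(d+1)$.

**Lemma 2.** *Suppose $a\in\mathcal F_0$ and $e$ is a jump vector. Conditioned on $S_e=1$, the variable $S_a$ has mean of modulus at least $|\langle e,a\rangle|/2$ and variance at most $8\sigma^2$.*

*Proof.* By Lemma 1, the conditional mean is $2d\langle e,a\rangle/(d+2)$ in the first case and $d\langle e,a\rangle/(d+2)$ in the second.

Given $y\in L$, the quotient $L/\langle y\rangle$ is a uniform Lagrangian subspace of $y^\perp/\langle y\rangle$. Moreover, $S_a$ is the sum over it of the function $a(x)+a(x+y)$, whose squared norm is at most $2\|a\|^2$. Lemma 1 with $d/2$ in place of $d$ gives the variance bound. The case $n=1$ is trivial.

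Given $q_y|_L=0$, the subspace $L$ is a uniform maximal totally singular subspace of the hyperbolic form $q_y$. By Witt's theorem, it contains a given nonzero singular vector with probability $p_1=1/(d/2+1)$. It contains two distinct orthogonal ones with probability $p_2=p_1/(d/4+1)$. Let $f$ be the restriction of $a$ to the nonzero singular vectors, minus its average there. The conditional variance is
$$
(p_1-p_2)\|f\|^2+\frac{p_2}2\sum_{x,x'}(-1)^{[x,x']}f(x)f(x')\le\Big(p_1+\frac{dp_2}2\Big)\|f\|^2\le6\sigma^2 .\qquad∎
$$

Because the three bases are unbiased, large entries can be removed from all of them at once.

**Lemma 3.** *Suppose $a\in\mathcal F_0$, $\tau>0$, and $\lambda=\Lambda(\tau)/\tau$. Then $a=a^<+a^>$ with $a^<,a^>\in\mathcal F_0$ such that:*

*(a) $\sigma(a^>)^2\le5\Lambda(\tau)$.*

*(b) The functions $a^<$ and $\check a^<$ differ entrywise by at most $3\lambda$ from $a1_{|a|\le\tau}$ and $\check a1_{|\check a|\le\tau}$, respectively.*

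*(c) $|S_{a^>}|\le2\lambda$ with probability at least $1-2N(\tau)$.*

*If $\tau\ge\sigma$, then $\lambda\le2\sigma$, $\sigma(a^<)\le5\sigma$, and $\eta(a^<)\le7\tau$.*

*Proof.* Put $b=\sum_{|a(y)|>\tau}a(y)e^Z_y$ and $b'=\sum_{|\check a(y)|>\tau}\check a(y)e^Y_y$. Only jump vectors occur in these sums, and the moduli of all their coefficients add up to at most $d\lambda$. Define
$$
a^>=(2b+b')^\circ=b+\tilde b+b'-\frac{\theta u}{d+1},\qquad \theta=\tilde b(0)+b'(0).
$$
Then $|\theta|\le\lambda$. Part (a) follows from $\|2b+b'\|^2\le5(\|b\|^2+\|b'\|^2)$.

By unbiasedness, the $Z$ coefficients of $\tilde b+b'$ have modulus at most $\lambda$, and the $Y$ coefficients of $b+\tilde b$ have modulus at most $2\lambda$. The last term contributes at most $\lambda$ in either basis. This proves (b).

With probability at least $1-2N(\tau)$, we have $S_e=0$ for every jump vector occurring in $b$ or $b'$. In that event $S_{a^>}=-2d\theta/(d+1)$, which proves (c). The final assertions follow from $\Lambda\le2\sigma^2$. ∎

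## Appendix B: Higher moments over the symplectic group

### 1. Invariant vectors

For $v\in\mathcal V$, define $(\mathsf X_vf)(x)=f(x+v)$ and $(\mathsf Z_vf)(x)=(-1)^{[v,x]}f(x)$. These generate the Pauli operators on $\mathcal F$, viewed as a space of $2n$ qubits. The families $\mathsf Z_v$, $\mathsf X_v$, and $\mathsf X_v\mathsf Z_v$ are diagonal in the bases $e^Z$, $e^X$, and $e^Y$, respectively. In each case, the joint eigenvalues determine the basis vector.

Fix a positive integer $r$, and call the factors of $\mathcal F^{\otimes r}$ *sites*. For a subspace $\mathcal C\le\mathbb F_2^r$ and a symmetric binary matrix $B$ with zero diagonal, define the unit vector
$$
\Phi(x_1,\dots,x_r)=d^{-\dim\mathcal C}\,1[x\in\mathcal C\otimes\mathcal V]\,(-1)^{\sum_{i<j}B_{ij}[x_i,x_j]}
$$
and the $r$-dimensional space
$$
\mathcal T=\{(\alpha,\beta)\in\mathbb F_2^r\times\mathbb F_2^r:\ \alpha\in\mathcal C,\ \beta+B\alpha\in\mathcal C^\perp\}.
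$$
Every element of $\mathcal T$ satisfies $\alpha\cdot\beta=0$. The substitution $x_j\mapsto x_j+\alpha_jv$ shows that $\Phi$ is fixed by
$$
\mathsf W_v(\mathbf t)=\bigotimes_j\mathsf X_v^{\alpha_j}\mathsf Z_v^{\beta_j},\qquad \mathbf t=(\alpha,\beta)\in\mathcal T,\quad v\in\mathcal V .
$$
Thus $\Phi=\Phi_{\mathcal T}$ is a stabilizer state whose stabilizer group is labeled by $\mathcal T\otimes\mathcal V$. The number of spaces $\mathcal T$ depends only on $r$. Put $I_{\mathcal T}(f)=\langle\Phi_{\mathcal T},f^{\otimes r}\rangle$, and note that $I_{\mathcal T}(1_L)=1$.

**Lemma 4.** *There are numbers $\Gamma_{\mathcal{TT}'}$ with $|\Gamma_{\mathcal{TT}'}-\delta_{\mathcal{TT}'}|\le C_r/d$ such that, for all $w,f\in\mathcal F$,*
$$
\mathbb E\langle w,gf\rangle^r=\sum_{\mathcal T,\mathcal T'}\Gamma_{\mathcal{TT}'}I_{\mathcal T}(w)I_{\mathcal T'}(f).
$$
*In particular, $\mathbb ES_f^r=\sum_{\mathcal T}[1+\mathcal O_r(1/d)]I_{\mathcal T}(f)$.*

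*Proof.* By Witt's theorem, an orbit in $\mathcal V^r$ is specified by the linear relations among $x_1,\dots,x_r$ and the products $[x_i,x_j]$. Fourier inversion over $B$, followed by Möbius inversion over $\mathcal C$, expresses its indicator through the $\Phi_{\mathcal T}$. These vectors therefore span the range of the orthogonal projector $\mathbb Eg^{\otimes r}$. Take $\Gamma$ to be the pseudoinverse of their Gram matrix.

Comparing stabilizer groups gives $|\langle\Phi_{\mathcal T},\Phi_{\mathcal T'}\rangle|\le d^{\dim(\mathcal T\cap\mathcal T')-r}\le1/d$ for $\mathcal T\ne\mathcal T'$. This proves the bound on $\Gamma$ for large $d$. The finitely many remaining values of $d$ are absorbed into $C_r$. ∎

### 2. Bounds on individual terms

Call $\mathcal T$ a *pairing* if $\Phi_{\mathcal T}$ is a product, over a perfect matching of the sites, of factors $d^{-1}\delta_{x_ix_j}$ or $d^{-2}(-1)^{[x_i,x_j]}$. For even $r$, there are $2^{r/2}(r-1)!!$ pairings. Each satisfies $I_{\mathcal T}(a)=\sigma^r$ for $a\in\mathcal F_0$.

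**Lemma 5.** *Suppose $0\ne a\in\mathcal F_0$ and $\mu=\max\{\sigma,\eta\}$. Then:*

*(a) $|I_{\mathcal T}(a)|\le\mu^r$.*

*(b) If $l\ge2$ is an integer and $r\ge2l\cdot16^l$, then $|I_{\mathcal T}(a)|\le\max\{\sigma,\nu_{2l}\}^{2l}\mu^{r-2l}$.*

*(c) If $\eta\le\sigma$ and $\mathcal T$ is not a pairing, then $|I_{\mathcal T}(a)|\le\sigma^r\max\{\eta/\sigma,\,2^{-M_2(a)/2}\}$.*

*Proof.* Suppose a nonzero element of $\mathcal T$ is supported on one site. Since $\alpha\cdot\beta=0$, the vector $\Phi_{\mathcal T}$ then has a factor $e^X_0$ or $e^Z_0$, so $I_{\mathcal T}(a)=0$. We may therefore assume that there is no such element.

For a set $J$ of sites, let $\mathcal T_J$ consist of the elements supported in $J$, and put $E_J=|J|-\dim\mathcal T_J$. The reduced state of $\Phi_{\mathcal T}$ on $J$ is $d^{-2E_J}\Pi_J$, where $\Pi_J$ projects onto the vectors fixed by all $\mathsf W_v(\mathbf t)$ with $\mathbf t\in\mathcal T_J$ [15]. Define
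$$
\omega(J)=d^{-E_J/2}\,\|\Pi_Ja^{\otimes J}\|,\qquad\omega(\emptyset)=1 .
$$
All nonzero Schmidt coefficients across $J|J^c$ equal $d^{-E_J}$, so $|I_{\mathcal T}(a)|\le\omega(J)\omega(J^c)$.

Now add one site $j$. Put $J'=J\cup\{j\}$ and $f=\Pi_Ja^{\otimes J}$, so that $\Pi_{J'}a^{\otimes J'}=\Pi_{J'}(f\otimes a)$. There are three cases for $\dim\mathcal T_{J'}-\dim\mathcal T_J$.

- *The difference is $0$.* Then $E_{J'}=E_J+1$ and $\omega(J')=\sigma\,\omega(J)$.

- *The difference is $1$.* Then $E_{J'}=E_J$. Choose $\mathbf t\in\mathcal T_{J'}\setminus\mathcal T_J$, and let $\{e_y\}$ be the basis that diagonalizes its action on site $j$. The range of $\Pi_{J'}$ lies in $\bigoplus_y\mathcal K_y\otimes e_y$. Here the $\mathcal K_y$ are distinct joint eigenspaces of the action of $\mathbf t$ on $J$, so they are mutually orthogonal. Hence $\|\Pi_{J'}(f\otimes a)\|\le\eta\|f\|$ and $\omega(J')\le\eta\,\omega(J)$.

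- *The difference is $2$.* Then $E_{J'}=E_J-1$. Every nontrivial Pauli operator on site $j$ anticommutes with a stabilizer supported in $J'$. Thus $\Pi_{J'}(\mathbb 1\otimes|a\rangle\langle a|)\Pi_{J'}=d^{-2}\|a\|^2\Pi_{J'}$. Hence $\|\Pi_{J'}(f\otimes a)\|\le\sigma\|f\|/\sqrt d$ and $\omega(J')\le\sigma\,\omega(J)$.

Consequently, for disjoint $J_1$ and $J_2$,
$$
|I_{\mathcal T}(a)|\le\omega(J_1)\,\omega(J_2)\,\mu^{r-|J_1|-|J_2|}.\tag{B1}
$$
Taking both sets empty proves (a).

For (b), let $J_0$ be maximal with $\mathcal T_{J_0}=0$. If $|J_0|\ge2l$, take $J_1\subseteq J_0$ of size $2l$. Then $\omega(J_1)=\sigma^{2l}$, and Eq. (B1) applies.

Otherwise, for each $j\notin J_0$ choose a nonzero element of $\mathcal T_{J_0\cup\{j\}}$. It acts nontrivially on $j$. By the pigeonhole principle, $2l$ of these elements agree on $J_0$, so their pairwise differences are supported on two sites. Split the corresponding sites into sets $J_1,J_2$ of size $l$. The two-site stabilizers force the range of $\Pi_{J_i}$ into a span of products of basis vectors in which any one factor determines the others. Hölder's inequality then gives $\|\Pi_{J_i}a^{\otimes J_i}\|^2\le d\nu_{2l}^{2l}$.

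Moreover, $E_{J_i}\ge1$. Otherwise $\mathcal T=\mathcal T_{J_i}\oplus\mathcal T_{J_i^c}$, and a two-site element joining $J_1$ to $J_2$ would split into one-site elements. Thus $\omega(J_i)\le\nu_{2l}^l$, and Eq. (B1) proves (b).

For (c), let $J$ be a minimal support of a nonzero element. The restriction of $\mathcal T_J$ to any site of $J$ is injective, so $\dim\mathcal T_J\le2$. If the dimension is $1$, the three cases above give $\omega(J)\le\sigma^{|J|-1}\eta$.

If the dimension is $2$, then $|J|$ is even because the stabilizers commute. When $|J|\ge4$, expand $\Pi_J$ over its $d^4$ stabilizers. On each site these run once through all Pauli operators, so Hölder's inequality gives
$$
\|\Pi_Ja^{\otimes J}\|^2\le\frac1{d^4}\sum_{v,v'}|\langle a,\mathsf X_v\mathsf Z_{v'}a\rangle|^{|J|}\le\frac{2^{-M_2(a)}\|a\|^{2|J|}}{d^2}.
$$
Hence $\omega(J)\le2^{-M_2(a)/2}\sigma^{|J|}$. In either case, Eq. (B1) proves (c).

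It remains to consider the case in which every minimal support has $|J|=\dim\mathcal T_J=2$. Each such $J$ has $E_J=0$ and splits off, so $\mathcal T$ decomposes along a perfect matching. On each pair, the constraint $\alpha\cdot\beta=0$ leaves only the generators $\{XX,ZZ\}$ or $\{XZ,ZX\}$. Thus $\mathcal T$ is a pairing. ∎

## Appendix C: Proofs of Theorems 1, 2 and Corollary 1

We use $|S_a|\le|\Delta|\le\frac32|S_a|$ and $\sigma^2\le V_*\le2\sigma^2$ throughout.

*Proof of Theorem 2.* For the upper bound, we may assume that $r$ is an even integer and $t\ge12\tau$. Apply Lemma 3. Outside an event of probability at most $2N(\tau)$, we have $|S_{a^>}|\le4\tau$, and then $|\Delta|>t$ implies $|S_{a^<}|>t/3$. Lemmas 4 and 5(a) give $\mathbb ES_{a^<}^r\le C_r\tau^r$, and Markov's inequality finishes the argument.

For the lower bound, assume $N(4t)>0$. Choose whichever of the bases $e^Z,e^Y$ contains more vectors $e$ with $|\langle e,a\rangle|>4t$. Let $Q$ be the sum of $S_e$ over these jump vectors, and let $\kappa=\mathbb EQ$. Their number lies between $dN(4t)/2$ and $d/16$, so $N(4t)/3\le\kappa\le1/8$. Lemma 1 gives $\operatorname{Var}Q\le3\kappa$, and hence $\mathbb EQ^2\le4\kappa$.

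By Lemma 2 and Cantelli's inequality,
$$
\Pr(|S_a|>t\mid S_e=1)\ge\frac{t^2}{t^2+8\sigma^2}\ge\frac19 .
$$
Thus $\mathbb E[Q\,1_{|S_a|>t}]\ge\kappa/9$. The Cauchy–Schwarz inequality now gives $\Pr(|S_a|>t)\ge\kappa/324$. ∎

*Proof of Theorem 1.* We may assume $a\ne0$. Jensen's inequality gives $\mathbb E|\Delta|^p\ge V_*^{p/2}$. Next, write $\nu_p^p=\int_0^\infty pt^{p-1}N(t)\,dt$. Since $N(t)\le2\sigma^2/t^2$, the range $t\le4\sqrt{V_*}$ contributes at most $C_pV_*^{p/2}$. By Theorem 2, the rest contributes at most $C_p\mathbb E|\Delta|^p$. This proves the lower bound.

For the upper bound, fix an integer $l>p/2$ and put $r=2l\cdot16^l$. For $t\ge\sigma$, apply Lemma 3 with $\tau=t$. The two differences in Lemma 3(b) have entries of modulus at most $6\sigma$ and norms at most $6\sigma\sqrt d$. Hence
$$
\nu_{2l}(a^<)^{2l}\le C_p[\sigma^{2l}+D(t)],\qquad D(t)=\frac1d\Big(\sum_{|a|\le t}a^{2l}+\sum_{|\check a|\le t}\check a^{2l}\Big).
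$$
Bound the second moment of $S_{a^>}$ by Lemma 1, and the $r$th moment of $S_{a^<}$ by Lemmas 4 and 5(b). This gives
$$
\Pr(|S_a|>2t)\le\frac{10\Lambda(t)}{t^2}+C_p\frac{\sigma^{2l}+D(t)}{t^{2l}} .
$$
Multiply by $t^{p-1}$ and integrate over $t\ge\sigma$, using
$$
\int_0^\infty t^{p-3}\Lambda(t)\,dt=\frac{\nu_p^p}{p-2},\qquad\int_0^\infty t^{p-1-2l}D(t)\,dt=\frac{\nu_p^p}{2l-p}.
$$
We obtain $\mathbb E|S_a|^p\le C_p(\sigma^p+\nu_p^p)$. ∎

*Proof of Corollary 1.* Since $\Delta$ is linear in $\rho$, convexity allows us to take $\rho=|\psi\rangle\langle\psi|$. Put $f(P)=\langle\psi|P|\psi\rangle\langle\phi|P|\phi\rangle$ and $A_p=2^{-(p-1)M_p}\le1$. Since $(e_0^Z)^\circ=0$, we have $a=f^\circ$. For each integer $p\ge2$, we claim that
$$
\|f\|_p^p,\ \|\tilde f\|_p^p,\ \|\check f\|_p^p\ \le\ d\sqrt{A_p(\psi)A_p(\phi)} .\tag{C1}
$$
The first bound is the Cauchy–Schwarz inequality. For the second, write $\|\tilde f\|_p^p=d^2\operatorname{tr}[\rho^{\otimes p}\mathcal P(|\phi\rangle\langle\phi|^{\otimes p})]$, where $\mathcal P$ averages conjugation by $P^{\otimes p}$. This map is an orthogonal projector, so Cauchy–Schwarz applies again. The third bound is the second with $\psi^*$ in place of $\psi$.

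The last term of Eq. (A1) has norm at most $\sqrt2$, while $\|f\|_p\ge f(0)=1$. Therefore
$$
\nu_p^p\le C_p\sqrt{A_p(\psi)A_p(\phi)},\qquad \sigma^2\le\sqrt{A_2(\psi)A_2(\phi)}.
$$
Theorem 1 gives both upper bounds, since $B_p\ge1/d$. If $\psi=\phi$, then $a=f-u/(d+1)$. Thus $\|f\|_j\le\|a\|_j+\sqrt2$ for $j=2,p$, which gives $B_p\le C_p(\sigma^p+\nu_p^p+1/d)$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

Define
$$
\|f\|_U^8=\frac1{d^2}\sum_{v,v'}\langle f,\mathsf X_v\mathsf Z_{v'}f\rangle^4 .
$$
This is the Gowers $U^3$ norm for counting measure, so it satisfies the triangle inequality [16]. In addition, $\|f\|_U^8=2^{-M_2(f)}\|f\|^8\le\|f\|^8$.

*Proof of Theorem 3.* Since $M_2(a)\le2n$, we have $d\to\infty$. Apply Lemma 3 with $\tau=\nu_p=o(\sigma)$. Then $\Lambda(\tau)\le\nu_p^p/\tau^{p-2}=\tau^2$, so $\sigma(a^>)\le\sqrt5\,\tau$ and $\eta(a^<)\le4\tau$. It follows that $S_{a^>}/\sigma\to0$ in mean square and $\sigma(a^<)/\sigma\to1$. The triangle inequality for $\|\cdot\|_U$ gives $M_2(a^<)\to\infty$.

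By Lemmas 4 and 5(c), only pairings contribute to the limiting moments of $S_{a^<}/(\sqrt2\sigma)$. These limits are $(r-1)!!$ for even $r$ and zero for odd $r$. The method of moments and Eq. (A2) complete the proof. ∎

*The condition on $M_2(a)$ cannot be dropped.* Write $x=(x',x'')\in\mathbb F_2^n\times\mathbb F_2^n$, with $q(x)=x'\cdot x''$. Choose a binary matrix $A$ such that $A$ and $A+1$ are invertible, and let $f(x)=(-1)^{x'\cdot Ax''}$. Then $\tilde f(x)=(-1)^{x'\cdot A^{-1}x''}$, $|\check f|=1$, and $\langle f,\tilde f\rangle\ge0$. Hence $a=f^\circ$ has $\eta=\mathcal O(1)$ and $\sigma\ge c\sqrt d$, so $\nu_p/\sigma\to0$ for every $p>2$.

However, $S_f$ is a quadratic Gauss sum, with values in $\{0,\pm2^j\}$. No affine rescaling of it can converge to a Gaussian. This $a$ is realized by any $\rho$ with no vanishing Pauli expectation, together with the observable defined by $\operatorname{tr}(OP)=a(P)/\operatorname{tr}(\rho P)$.

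*Proof of Corollary 2.* Let $f(P)=\langle\phi|P|\phi\rangle^2$, so that $f=\tilde f\ge0$ and $\|f-a\|\le\sqrt2$. Put $\tau=d^{-1/p}\|f\|_p$ and $\varepsilon=\tau\sqrt d/\|f\|$. Condition (2) says that $\varepsilon\to0$. Since $\|f\|_p\ge1$, we have $\varepsilon\ge1/\|f\|$. Hence $\|f\|\to\infty$ and $\|a\|/\|f\|\to1$.

We also have $\|\check f\|_p\le\|f\|_p$. For integer $p$ this is Eq. (C1), and for self-conjugate $\phi$ the function $\check f$ is a translate of $f$. Therefore $\nu_p/\sigma\to0$.

It remains to show that $\|f\|_U=o(\|f\|)$. Let $b=f1_{f\le\tau}$, so that $\|f-b\|\le\varepsilon\|f\|$. Using $0\le b\le f$ and $f=\tilde f$, we get
$$
|\langle b,\mathsf X_v\mathsf Z_{v'}b\rangle|\le\langle f,\mathsf X_vf\rangle=\langle f,\mathsf Z_vf\rangle\le|\langle b,\mathsf Z_vb\rangle|+\varepsilon^2\|f\|^2 .
$$
By Parseval's identity, $\sum_v\langle b,\mathsf Z_vb\rangle^2=d^2\|b\|_4^4$, and
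$$
G(v):=\frac1{d^2}\sum_{v'}\langle b,\mathsf X_v\mathsf Z_{v'}b\rangle^2=\sum_xb(x)^2b(x+v)^2 .
$$
Here $G(v)\le\|b\|_4^4\le\varepsilon^2\|f\|^4/d$ and $\sum_vG(v)=\|b\|^4$. Thus
$$
\|b\|_U^8\le2\sum_v\big[\langle b,\mathsf Z_vb\rangle^2+\varepsilon^4\|f\|^4\big]G(v)\le4\varepsilon^4\|f\|^8 .
$$
The triangle inequality gives $M_2(a)\to\infty$, and Theorem 3 applies.

For the last assertion, let $f$ belong to a single copy, on $n_0$ qubits. The left side of Eq. (2) is additive and vanishes on stabilizer states. For a single copy, it vanishes at $p=2$ and has derivative $(H_f-n_0)/2$ there, where $H_f$ is the Shannon entropy of $f^2/\|f\|^2$.

We use the entropic uncertainty principle for a finite abelian group $\mathcal G$ [17]. It states that the entropies of the squared moduli of a unit vector and its Fourier transform sum to at least $\log_2|\mathcal G|$. Equality holds only for a multiple of a character restricted to a coset. Since $f=\tilde f$, we get $H_f\ge n_0$. Equality and $f(0)=1$ would force $f$ to take only the values $0$ and $1$, which characterizes stabilizer states. The derivative is therefore positive, and Eq. (2) holds for some $p>2$. ∎

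## Appendix E: Proofs of Proposition 1 and Theorems 4, 5

*Proof of Proposition 1.* For $n\ge r-1$, the commutant of the $r$th Clifford tensor power has a basis
$$
\mathsf R(\mathcal D)=\Big(\sum_{(x,y)\in\mathcal D}|x\rangle\langle y|\Big)^{\otimes n},
$$
indexed by certain self-dual binary codes $\mathcal D$ of length $2r$ [11, Theorem 4.3]. Its Gram matrix is $d^r[\mathbb 1+\mathcal O_r(1/d)]$.

In a self-dual code, the complement of an information set is also an information set. Cauchy–Schwarz across these two sets gives $|\operatorname{tr}[\mathsf R(\mathcal D)\bigotimes_i\rho_i]|\le1$ for pure states $\rho_i$, and hence for all states. For a uniform Clifford unitary $W$ and any unit vector $\chi$, it follows that
$$
\mathbb E\prod_{i=1}^r\langle\chi|W\rho_iW^\dagger|\chi\rangle\le C_rd^{-r}.
$$
For $n<r-1$, this holds trivially after enlarging $C_r$. Take $\rho_1=\rho$ and $\rho_i=|\phi\rangle\langle\phi|$ for $i>1$, and sum over the $d$ outcomes. This bounds every moment of $\hat o_1$ by a constant depending only on its order. The Marcinkiewicz–Zygmund inequality, applied conditionally on $U$, proves the claim. ∎

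*Proof of Theorem 4.* Let $|\chi_k\rangle=|0\rangle^{\otimes(n-k)}\otimes(T|+\rangle)^{\otimes k}$ and $w(P)=\langle\chi_k|P|\chi_k\rangle^2$. For $0\le j\le k$, the function $w$ takes the value $2^{-j}$ exactly $2^{n-k+j}\binom kj$ times, and it vanishes elsewhere. Moreover, $\check w$ is a translate of $w$, and $w^\circ=w-u/(d+1)$.

*Reduction to the symplectic group.* After the Clifford unitary, the circuit measures $Z$ on $n-k$ qubits and $(X-Y)/\sqrt2$ on the others. Expand the products of these observables in Pauli operators. Conditioning on the symplectic part $g$ of the Clifford unitary averages over its Pauli part, which removes all cross terms. Hence
$$
\Delta_0:=\mathbb E[\Delta\mid g]=\frac{d+1}d\langle w,g\Xi\rangle-o=\frac{d+1}d\langle w^\circ,ga\rangle .
$$
In fidelity estimation, $\sigma(a)\le1$ and $\eta(a)\le2$. Let $V_{\mathrm{Cl}}\le2$ be the value of $V_*$ for $\mathrm{Cl}_n$. Lemma 1 gives
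$$
\mathbb E\Delta_0^2=\frac{(d+1)(3/4)^k-2}{d-1}\,V_{\mathrm{Cl}} .
$$
Theorems 3 and 7 of Ref. [4] give $\mathbb E\Delta^2\le(3/4)^k[V_{\mathrm{Cl}}+o^2/(d+2)]+6\|O\|_2^2/d$. Subtracting, we obtain
$$
\mathbb E(\Delta-\Delta_0)^2\le15/d .\tag{E1}
$$

*Upper bound.* Let $\epsilon=2^{-sk}$ and $\tau=2^{-s'k}$ with $s<s'<s_*$. For large $k$, we have $\tau\ge\sigma(w^\circ)$ and $\tau\ge2/d$. Apply Lemma 3 to $w^\circ$. Since $s'<1/3$, the Chernoff bound gives
$$
\Lambda(\tau)\le2^{1-k}\sum_{j\le s'k}\binom kj2^{-j}\le2^{1-k[1+s'-h(s')]}.
$$
Use Lemma 1 for the large part of $w^\circ$, and Lemmas 4 and 5(a) for the small part. Together with Eq. (E1), they give, for every even $r$,
$$
\Pr(|\Delta|>\epsilon)\le\frac{C[\Lambda(\tau)+1/d]}{\epsilon^2}+C_r(\tau/\epsilon)^r .
$$
Choose $r\ge1/(s'-s)$, so that the last term is at most $C_r2^{-k}$. The term $1/(d\epsilon^2)\le2^{-k(1-2s)}$ is negligible because $h(s)>s$. Letting $s'$ decrease to $s$ gives the claimed exponent.

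*Lower bound.* Take $\rho=|\phi\rangle\langle\phi|$ to be a stabilizer state. Then $a$ is the projection of the indicator of a Lagrangian subspace, so $\Delta_0$ has the law of $(d+1)S_{w^\circ}/d$. This is the Clifford circuit error for the state and target $\chi_k$.

For $s<s_*$, put $j=\lfloor sk\rfloor-4$. Theorem 2 gives, for large $k$,
$$
\Pr(|\Delta_0|>2\epsilon)\ge c\,2^{j-k}\binom kj=2^{-k[1-s-h(s)+o(1)]}.
$$
By Eq. (E1), passing to $\Pr(|\Delta|>\epsilon)$ loses at most $15/(d\epsilon^2)$, which is negligible.

For $s>s_*$, Corollary 2 and Eq. (E1) show that $\Delta/\sqrt{2(3/4)^k}$ is asymptotically standard normal along every sequence with $n\ge k$. Since $\epsilon=o((3/4)^{k/2})$, the failure probability tends to $1$. ∎

*Proof of Theorem 5.* For (a), choose $0<s<s_*$ with $(1+\zeta)[1-s-h(s)]>1$, and choose $p>\max\{2,2/\zeta\}$. By Theorem 4 and Proposition 1, each estimate fails with probability $o(1/m)$. A union bound completes the proof.

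For (b), we may assume $k\le n$. Propagate the group of $Z$ strings backward through the circuit $U$. At each $T$ gate, keep the subgroup that commutes with the gate, which has index at most $2$, as in the stabilizer nullity argument [18]. We obtain a group $K$ of $2^{n-k}$ Pauli operators, modulo phases, such that $UPU^\dagger$ is diagonal for every $P\in K$. Thus $\rho$ and $P\rho P$ produce identically distributed data.

Choose a uniformly random stabilizer basis, with Lagrangian subspace $L$. Take $m$ of its members as targets, and let $\rho$ be one of them chosen uniformly. The group $K$ has $2^k|K\cap L|$ orbits on this basis, and the data distribution depends only on the orbit of $\rho$. Estimates with error below $1/2$ identify $\rho$. The average success probability is therefore at most
$$
\frac{2^k\,\mathbb E|K\cap L|}m=\frac{2^k}m\Big(1+\frac{2^{n-k}-1}{d+1}\Big)\le\frac{2^k+1}m .
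$$
Some fixed state and set of targets does no better than this average. ∎
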